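# Strong Faithfulness for Conjunctive Queries: A Dimension Trichotomy for Convex Embeddings of Normalized $\mathcal{ELH}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region-based embedding turns an ontology into a geometric model on which queries can be evaluated. Lacerda, Ozaki and Guimarães proved that every normalized $\mathcal{ELH}$ ontology has a convex model that gives exactly the entailed answers to instance queries in normal form. We determine how far this extends to conjunctive queries, whose quantified variables range over the whole vector space. Fix a finite signature, a normalized $\mathcal{ELH}$ TBox and a query. Consider the dimension that a convex model needs to return exactly the certain answers, in the worst case over all ABoxes with at most $N$ individuals. We prove that this dimension is bounded, is $\Theta(N)$, or is infinite for all large $N$. The case can be read off from a smallest equivalent query, and a path of two edges between two answer variables already needs linear dimension. Finally, we characterize the answers that hold in all convex models of a given normalized ontology by a linear program of polynomial size, and we construct a polyhedral model that returns no other answers to the query.

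## 1 Introduction

Knowledge graphs store facts about individuals, and ontologies add axioms from which further facts follow. Region-based ontology embeddings represent both in a vector space. Individuals become points, while concepts and roles become regions, which are usually convex. Such an embedding is a logical interpretation, so one can compare what is true in it with what the ontology entails. When the two agree, the embedding is *strongly faithful* [15].

Lacerda, Ozaki and Guimarães [11] showed that every normalized $\mathcal{ELH}$ ontology has a convex model that is strongly faithful for inclusions and instance queries in normal form. Their model uses at least one coordinate per individual, and their lower bound excludes dimension one.

Instance queries cannot express simple joins such as "$y$ is a grandchild of $x$". The standard language for querying ontologies is that of *conjunctive queries* (CQs). This raises two questions. For which CQs can a convex model always be faithful? And when must its dimension grow with the number of individuals?

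**Contribution.** We answer both questions for every normalized $\mathcal{ELH}$ TBox and every CQ over a fixed finite signature. Replace the query by a smallest one that is equivalent under the TBox, and consider the multigraph on its quantified variables. The worst-case dimension over ABoxes with at most $N$ individuals is as follows (Theorem 11).

| Multigraph on the quantified variables | Dimension |
|---|---|
| A forest in which each tree is joined to the answer variables by at most one atom | $O(1)$ |
| Any other forest | $\Theta(N)$ |
| Not a forest | No dimension suffices for large $N$ |

The upper bounds (Section 4) use polytopes and retain faithfulness for instance queries in normal form. The lower bounds (Section 5) hold for arbitrary convex regions. The classification extends to unions of CQs. The linear lower bound also applies to plain role assertions once a transitive role is allowed, which limits the extension towards $\mathcal{EL}^{++}$ proposed in [11]. In Section 6 we determine, for each single ontology and query, which answers convexity forces.

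## 2 Ontology Embeddings and Queries

Convex geometric models were introduced by Gutiérrez-Basulto and Schockaert [9], who proved that finite models of quasi-chained rules can be made convex. They also gave two negative results. One is a lower bound that is linear in the number of individuals, for knowledge bases whose rules and signature grow with that number. The other is an example in which taking midpoints violates a role disjointness axiom (see also [5, Example 2]). Our linear bound holds for a fixed signature, TBox and query. Our Theorem 9 extends the midpoint argument to every query that is not equivalent to a forest.

Bourgaux et al. [5] compare the faithfulness properties of many embedding methods. For boxes, Leemhuis and Kutz [12] derive limitations from Helly's property, and BoxLitE [13] gives faithful embeddings of DL-Lite$^{\mathcal H}$. These works concern axioms and assertions. To our knowledge, the CQs that convex models can answer faithfully have not been classified, even without a TBox.

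For query embeddings, Sun et al. [17] study agreement with deductive answers. Ren, Hu and Leskovec [16] prove a linear lower bound using disjunctions of unbounded length. Sign rank gives lower bounds when facts or reachability are decoded by inner products [3, 8]. Those bounds do not apply to general convex regions, which can represent the facts of any ABox in bounded dimension (Theorem 6). In our setting, separating hyperplanes arise from a quantified variable. We then count them as Alon, Frankl and Rödl [1] do.

We use several other known ideas. Convex hulls of binary vectors appear in [9, 11]. Query minimization goes back to Chandra and Merlin [7], and Barceló et al. [4] classify ontology-mediated queries by the shape of equivalent queries. Without a TBox, the linear program in Section 6 is a version of the basic relaxation of the homomorphism problem [6, 10]. To handle existential axioms, we combine it with the fork relation of Lutz, Toman and Wolter [14].

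## 3 Basic Notions

### 3.1 The Description Logic $\mathcal{ELH}$

We fix a finite signature $\Sigma$ of concept and role names, with $n_C$ concept names. All TBoxes, ABoxes and queries are over $\Sigma$. As in [11], a *normalized TBox* $\mathcal T$ is a finite set of axioms
$$A_1\sqcap A_2\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad r\sqsubseteq s,$$
built from concept and role names. In particular, $\top$ and $\bot$ do not occur. All our TBoxes are normalized, and $|\mathcal T|$ is the number of axioms.

An *ABox* $\mathcal A$ is a non-empty finite set of assertions $A(a)$ and $r(a,b)$, and an *ontology* is a union $\mathcal O=\mathcal T\cup\mathcal A$. The semantics is the usual first-order one, without the unique name assumption and with domains of any cardinality. The concepts in *normal form* are $A$, $A\sqcap B$ and $\exists r.A$. An *instance query* (IQ) in normal form is a role assertion, or an expression $C(a)$ with $C$ in normal form.

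**Definition 1 (Canonical model).** A *tag* is a pair $(r,B)$ of a role name and a concept name. For individuals $a$ of $\mathcal O$ and for tags, put
$$\mathrm{tp}(a)=\{A\mid\mathcal O\models A(a)\},\qquad \mathrm{tp}(r,B)=\{A\mid\mathcal T\models B\sqsubseteq A\}.$$
For an individual or tag $c$, write $c\leadsto(r,B)$ if $A\sqsubseteq\exists r.B$ is in $\mathcal T$ for some $A\in\mathrm{tp}(c)$.

The domain of the *canonical model* $\mathcal U$ of $\mathcal O$ consists of the words $at_1\cdots t_j$, with $j\ge0$, such that $a$ is an individual and $a\leadsto t_1\leadsto\cdots\leadsto t_j$. Words with $j\geq1$ are *anonymous*. We set $a^{\mathcal U}=a$. A word with last letter $c$ belongs to $A^{\mathcal U}$ iff $A\in\mathrm{tp}(c)$. The relation $r^{\mathcal U}$ consists of the pairs $(a,b)$ with $\mathcal O\models r(a,b)$ and the pairs of elements $(d,d(s,B))$ with $\mathcal T\models s\sqsubseteq r$.

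We use the following standard facts (see [2, 14]).

- **(F1)** $\mathcal U$ is a model of $\mathcal O$. It maps into every model of $\mathcal O$ by a homomorphism that respects the individuals.
- **(F2)** $\mathcal O\models r(a,b)$ iff $s(a,b)\in\mathcal A$ for some $s$ with $\mathcal T\models s\sqsubseteq r$.
- **(F3)** For a fixed TBox, the canonical model of a union of ABoxes with disjoint sets of individuals is the disjoint union of their canonical models.
- **(F4)** The sets $\mathrm{tp}(c)$ and the entailed role inclusions are computable in polynomial time.

### 3.2 Conjunctive queries

A CQ $q(\bar x)$ is a non-empty finite set of atoms $A(v)$ and $r(u,v)$ over variables, together with a possibly empty tuple $\bar x$ of distinct variables occurring in it. These are the *answer variables*, and the others are *quantified*. We write $|q|$ for the number of atoms and $\mathcal A_q$ for $q$ read as an ABox.

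A *match* of $q$ in $\mathcal I$ is an assignment to its variables that satisfies all its atoms. We write $\mathcal I\models q(\bar a)$ if some match sends $\bar x$ to $\bar a^{\mathcal I}$. A tuple $\bar a$ of individuals of $\mathcal O$ is a *certain answer*, written $\mathcal O\models q(\bar a)$, if this holds in all models of $\mathcal O$. By (F1), this is equivalent to $\mathcal U\models q(\bar a)$.

The query $q(\bar x)$ is *$\mathcal T$-contained* in $q'(\bar x)$ if, in every model of $\mathcal T$, each match of $q$ agrees on $\bar x$ with some match of $q'$. This says precisely that $\mathcal T\cup\mathcal A_q\models q'(\bar x)$. Two queries are *$\mathcal T$-equivalent* if each is $\mathcal T$-contained in the other.

**Definition 2.** A *$\mathcal T$-core of $q$* is a $\mathcal T$-equivalent CQ with the fewest variables and, subject to that, the fewest role atoms. A *$\mathcal T$-core* is a query that is a $\mathcal T$-core of itself.

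The undirected multigraph $G_q$ has the quantified variables as vertices, and one edge for each role atom that contains only quantified variables. Loops and pairs of parallel edges count as cycles. A *link* is a role atom with one answer variable and one quantified variable. We call $q$ a *forest query* if $G_q$ has no cycle. A forest query is *pendant* if every component of $G_q$ meets at most one link.

A $\mathcal T$-core of $q$ is computable, since there are finitely many candidates up to renaming and CQ entailment is decidable [14].

### 3.3 Geometric models

An *$m$-dimensional geometric interpretation* $\eta$, with $m\ge1$, assigns points $\eta(a)\in\mathbb R^m$ to individuals, and regions $\eta(A)\subseteq\mathbb R^m$ and $\eta(r)\subseteq\mathbb R^{2m}$ to concept and role names. We regard it as an interpretation with domain $\mathbb R^m$, in which $r$ holds for $(y,y')$ iff the concatenation $y\oplus y'$ lies in $\eta(r)$. Thus quantified variables range over $\mathbb R^m$, as the witnesses for $\exists r.C$ do in [11]. We call $\eta$ *convex* if all its regions are convex, and we write $Y^*$ for the convex hull of $Y$. The other pairing maps allowed in [11] are linear bijections, so using one of them instead of $\oplus$ changes nothing below.

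A model $\eta$ of $\mathcal O$ is *strongly IQ faithful* if $\mathcal O$ entails every IQ in normal form, about individuals of $\mathcal O$, that holds in $\eta$. It is *strongly TBox faithful* if the same is true for role inclusions and for inclusions between concepts in normal form.

**Definition 3 (Query faithfulness).** A model $\eta$ of $\mathcal O$ is *$q$-faithful* if $\eta\models q(\bar a)$ implies $\mathcal O\models q(\bar a)$ for all tuples $\bar a$ of individuals of $\mathcal O$.

We write $\dim_{\mathcal T,q}(N)$ for the least $m$ such that, for every ABox $\mathcal A$ with at most $N$ individuals, $\mathcal T\cup\mathcal A$ has a convex $q$-faithful model of dimension at most $m$. The value is $\infty$ if there is no such $m$.

## 4 Strong Faithfulness for Forest Queries

We begin with the upper bounds. The plan is to place the canonical model in a vector space so that every set needed to evaluate the query spans a face of the convex hull. Proofs missing from the main text are in the appendix.

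**Definition 4.** Let $\mathcal I$ be an interpretation and let $\mu\colon\Delta^{\mathcal I}\to\mathbb R^m$ be any map. Define
$$\eta_\mu(a)=\mu(a^{\mathcal I}),\qquad\eta_\mu(A)=\mu(A^{\mathcal I})^*,\qquad\eta_\mu(r)=\{\mu(d)\oplus\mu(d')\mid(d,d')\in r^{\mathcal I}\}^*.$$
A set $S\subseteq\Delta^{\mathcal I}$ is *exposed* if some affine function $h$ satisfies $h(\mu(d))=0$ for $d\in S$ and $h(\mu(d))>0$ for $d\notin S$.

The map $\mu$ need not be injective, which lets us work with an infinite canonical model. If $\mu$ has a finite image, all regions are polytopes.

**Lemma 5.** *Let $\mathcal I$ be a model of $\mathcal O$. If every set $A^{\mathcal I}$ is exposed, then $\eta_\mu$ is a convex model of $\mathcal O$. If $\{a^{\mathcal I}\}$ is also exposed for every individual $a$ of $\mathcal O$, then every IQ in normal form about these individuals that holds in $\eta_\mu$ holds in $\mathcal I$.*

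A forest query can be evaluated from the leaves upwards, with one intermediate set per atom. For a pendant query these sets do not depend on the candidate answer, so one coordinate for each is enough. For other forest queries we add a bounded number of coordinates per individual.

**Theorem 6.** *Let $\mathcal O$ be a normalized ontology with $N$ individuals, and let $Q$ be a finite set of forest queries with $\|Q\|$ atoms in total. Then $\mathcal O$ has a model whose regions are polytopes, which is strongly IQ faithful and $q$-faithful for all $q\in Q$, and whose dimension is at most*

1. *$n_C+\|Q\|+2$, if all queries in $Q$ are pendant;*
2. *$(\|Q\|+1)N+n_C+\|Q\|$, in general.*

TBox faithfulness can conflict with query faithfulness for reasons unrelated to geometry. To refute $A\sqsubseteq B$, a model must satisfy $\exists x\,A(x)$, whether or not this query is entailed. The conflict disappears for *rooted* queries, in which every quantified variable is connected to an answer variable by role atoms.

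**Proposition 7.** *If all queries in $Q$ are rooted, the model in Theorem 6 can also be chosen strongly TBox faithful. The first bound is unchanged. In the second, $N$ increases by a constant that depends only on $\Sigma$.*

## 5 Limits of Strong Faithfulness on Convex Models

Both lower bounds use ABoxes assembled from copies of the atoms of the query. We say that $\mathcal A$ *lies over $q$ via $\rho$* if $\rho$ maps the individuals of $\mathcal A$ to variables of $q$ and sends every assertion to an atom. The next lemma shows that a core can be entailed by such an ABox only if its role atoms are explicitly present.

**Lemma 8.** *Let $q(\bar x)$ be a $\mathcal T$-core, let $\mathcal A$ lie over $q$ via $\rho$, and let $\rho(\bar a)=\bar x$. If $\mathcal T\cup\mathcal A\models q(\bar a)$, then there is a map $\sigma$ from the variables occurring in role atoms of $q$ to individuals of $\mathcal A$ such that*

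- *$\rho(\sigma(v))=v$ and $\sigma(x_i)=a_i$ wherever $\sigma$ is defined, and*
- *$\sigma(\alpha)\in\mathcal A$ for every role atom $\alpha$ of $q$.*

We first treat cycles.

**Theorem 9.** *Let $q$ be a $\mathcal T$-core with $k$ variables that is not a forest query. There is an ABox $\mathcal A$ with at most $2k$ individuals such that no convex model of $\mathcal T\cup\mathcal A$ is $q$-faithful.*

*Proof.* Let $\alpha=r(u,v)$ lie on a cycle of $G_q$. For $i\in\{1,2\}$, let $\theta_i$ rename each quantified variable $w$ to $w^i$ and fix the answer variables. Put
$$\mathcal A=\theta_1(q\setminus\{\alpha\})\cup\theta_2(q\setminus\{\alpha\})\cup\{r(u^1,v^2),\,r(u^2,v^1)\}.$$
This ABox lies over $q$ via the map that erases superscripts.

Suppose that $\mathcal T\cup\mathcal A\models q(\bar x)$, and take $\sigma$ from Lemma 8. Since $\sigma(\alpha)\in\mathcal A$, the superscripts of $\sigma(u)$ and $\sigma(v)$ differ. The rest of the cycle is a possibly empty path from $u$ to $v$, and along this path the superscript cannot change. This contradiction shows that $\bar x$ is not a certain answer.

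Now let $\eta$ be a convex model of $\mathcal A$. Assign $\eta(x)$ to each answer variable $x$, and $\frac12(\eta(w^1)+\eta(w^2))$ to each quantified variable $w$. For every atom, including $\alpha$, the resulting vector is the midpoint of the vectors of its two copies in $\mathcal A$. So the assignment is a match, and $\eta\models q(\bar x)$. ∎

For the linear bound we use Warren's theorem [18]: if $P\ge\ell\ge1$, then $P$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(4\mathrm eDP/\ell)^\ell$ sign vectors in $\{+,-\}^P$.

**Theorem 10.** *Let $q$ be a $\mathcal T$-core with $k$ variables such that some component of $G_q$ meets two links. For every $n\ge1$ there is an ABox $\mathcal A$ with at most $kn$ individuals such that every convex $q$-faithful model of $\mathcal T\cup\mathcal A$ has dimension greater than $n/24$.*

*Proof.* Let $\alpha\ne\alpha'$ be links that meet the same component, and let $z$ be the quantified variable of $\alpha$. For $1\le i,j\le n$, let $\theta_{ij}$ rename $z$ to $z^j$, and every other variable $v$, including the answer variables, to $v^i$. For a matrix $M\in\{0,1\}^{n\times n}$, put
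$$\mathcal A_M=\{\theta_{ij}(\alpha)\mid M_{ij}=1\}\ \cup\ \{\theta_{ij}(\beta)\mid M_{ij}=0,\ \beta\in q\setminus\{\alpha\}\}.$$
This ABox lies over $q$ and has at most $kn$ individuals. Every $z^j$ occurs in it, because $z$ occurs in $\alpha$ and in another atom. If row $i$ of $M$ is not constant, then $v^i$ occurs for every $v\neq z$.

**Claim 1.** *If row $i$ is not constant, then $\bar x^i$ is not a certain answer.*

Otherwise take $\sigma$ from Lemma 8, and let $\sigma(z)=z^j$. The link $\alpha$ joins $z$ to an answer variable, so $\sigma(\alpha)=\theta_{ij}(\alpha)$. This assertion is present only if $M_{ij}=1$.

Now start at the answer variable of $\alpha'$, follow $\alpha'$, and continue along a shortest path of $G_q$ to $z$. This gives variables $v_0,\dots,v_l=z$, joined by atoms other than $\alpha$, with $z$ occurring only at the end. We have $\sigma(v_0)=v_0^i$. Copies of atoms that do not contain $z$ join individuals with equal superscripts, so $\sigma(v_{l-1})=v_{l-1}^i$. The last atom $\beta$ of the walk therefore satisfies $\sigma(\beta)=\theta_{ij}(\beta)$. This assertion is present only if $M_{ij}=0$, a contradiction.

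**Claim 2.** *Let $\eta$ be a convex $q$-faithful model of $\mathcal T\cup\mathcal A_M$. For every $i$ there is an affine function $h_i$ such that $h_i(\eta(z^j))$ is positive if $M_{ij}=1$ and negative if $M_{ij}=0$.*

For a constant row, take a constant function. Otherwise let $Y_b=\{\eta(z^j)\mid M_{ij}=b\}$ for $b\in\{0,1\}$, and suppose that $y\in Y_0^*\cap Y_1^*$. Let $\pi$ send $z$ to $y$ and every other variable $v$ to $\eta(v^i)$.

The assignments that satisfy a given atom in $\eta$ form a convex set. Since $y\in Y_1^*$, the assignment $\pi$ is a convex combination of the assignments $\eta\circ\theta_{ij}$ with $M_{ij}=1$, so it satisfies $\alpha$. Since $y\in Y_0^*$, it is also a convex combination of those with $M_{ij}=0$, so it satisfies all other atoms. Hence $\eta\models q(\bar x^i)$, which contradicts Claim 1 and faithfulness. The polytopes $Y_0^*$ and $Y_1^*$ are therefore disjoint, and a hyperplane separates them strictly.

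**Counting.** Let $m=\lfloor n/24\rfloor$. If $m=0$ there is nothing to prove. Otherwise, call $M$ *realizable* if $\mathcal T\cup\mathcal A_M$ has a convex $q$-faithful model of dimension at most $m$.

By Claim 2, a realizable $M$ is given by the signs of the $n^2$ numbers $h_i(y_j)$, for some points $y_j\in\mathbb R^m$ and affine functions $h_i$. These numbers are quadratic polynomials in the $nm+n(m+1)\le3nm$ coordinates and coefficients. Add dummy variables to reach $\ell=3nm$, and put $\xi=3m/n\le1/8$. The function $\xi\log(8\mathrm e/\xi)$ is increasing on $(0,1/8]$, so Warren's theorem bounds the number of realizable matrices by
$$(8\mathrm e/\xi)^{\xi n^2}\le(64\mathrm e)^{n^2/8}<2^{0.94n^2}.$$
Since there are $2^{n^2}$ matrices, some matrix is not realizable. ∎

We can now combine the upper and lower bounds.

**Theorem 11 (Trichotomy).** *Let $\mathcal T$ be a normalized $\mathcal{ELH}$ TBox, let $q$ be a CQ, and let $q_0$ be a $\mathcal T$-core of $q$ with $k$ variables.*

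1. *If $q_0$ is pendant, then $\dim_{\mathcal T,q}(N)\le n_C+|q_0|+2$ for all $N\geq1$.*
2. *If $q_0$ is a forest query but is not pendant, then for all $N\ge1$,*
$$\tfrac1{24}\lfloor N/k\rfloor<\dim_{\mathcal T,q}(N)\le(|q_0|+1)N+n_C+|q_0|.$$
3. *Otherwise, $\dim_{\mathcal T,q}(N)=\infty$ for all $N\ge2k$.*

*Proof.* The queries $q$ and $q_0$ have the same answers in every model of $\mathcal T$, including the geometric ones. Hence $\dim_{\mathcal T,q}=\dim_{\mathcal T,q_0}$. Apply Theorems 6, 9 and 10 to $q_0$, the last with $n=\lfloor N/k\rfloor$. If $N<k$, the lower bound in case 2 is trivial. ∎

**Example 12.** The following queries are cores for the empty TBox. The free variables are the answer variables.

- $\exists y,z\,(r(y,x)\wedge s(y,z)\wedge A(z))$ needs bounded dimension.
- The path $\exists z\,(r(x,z)\wedge r(z,y))$ needs dimension $\Theta(N)$.
- The triangle $\exists y,z\,(r(x,y)\wedge r(y,z)\wedge r(z,x))$ needs dimension $\Theta(N)$. If $x$ is quantified too, no dimension suffices.
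- No dimension suffices for $A(x)\wedge\exists y,z\,(r(x,y)\wedge r(y,z)\wedge s(y,z))$.

The TBox can change the case. Under $\{A\sqsubseteq\exists r'.A,\ r'\sqsubseteq r,\ r'\sqsubseteq s\}$, the last query is equivalent to $A(x)$ and needs bounded dimension.

Definition 3 also applies to unions of CQs with common answer variables. Every such union is $\mathcal T$-equivalent to one whose disjuncts are $\mathcal T$-cores, none of which is $\mathcal T$-contained in another.

**Corollary 13.** *Let $q$ be a union of this form. Then $\dim_{\mathcal T,q}(N)$ is bounded if all disjuncts are pendant, is infinite for all large $N$ if some disjunct is not a forest query, and is $\Theta(N)$ otherwise.*

With $Q=\emptyset$, Theorem 6 gives strongly IQ faithful models of dimension $n_C+2$. One role inclusion of $\mathcal{EL}^{++}$, namely transitivity, rules out any bound that is independent of the ABox.

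**Corollary 14.** *For every $n\geq1$ there is an ABox $\mathcal A$ with at most $3n$ individuals, using only the role name $r$, with the following property. Every convex model of $\{r\circ r\sqsubseteq r\}\cup\mathcal A$ that satisfies only entailed role assertions has dimension greater than $n/24$.*

## 6 Query Answering on Geometric Models

Theorem 11 concerns the worst ABox. We now determine the best that a convex model can achieve for a given ontology and an arbitrary CQ.

**Definition 15.** A tuple $\bar a$ of individuals of $\mathcal O$ is a *forced answer* to $q$ if $\eta\models q(\bar a)$ for every convex model $\eta$ of $\mathcal O$, of any dimension.

Every certain answer is forced, and the proof of Theorem 9 shows that the converse fails. To avoid all answers that are not forced, we need regions other than polytopes.

**Example 16.** Let $\mathcal O=\{A(a),\,A\sqsubseteq\exists r.A\}$ and $q=\exists x\,r(x,x)$. The model with $\eta(A)=\mathbb R$ and $\eta(r)=\{(y,y+1)\mid y\in\mathbb R\}$ refutes $q$. However, $q$ holds in every model in which $\eta(r)$ is compact and convex. Such a model contains an infinite $r$-path $y_0,y_1,\dots$, and the averages $\frac1n\sum_{i<n}y_i\oplus y_{i+1}$ lie in $\eta(r)$. Their two halves differ by $(y_n-y_0)/n$, which tends to zero. So every limit point of the averages is an $r$-loop.

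We describe forced answers by assigning to each variable a probability distribution on the canonical model. It turns out that only the last two letters of each word need to be recorded. A *letter* is an individual or tag that occurs in an element of $\mathcal U$.

Following [14], let $\sim$ be the least equivalence relation on the variables of $q$ such that $r(u,v),s(u',v')\in q$ and $v\sim v'$ imply $u\sim u'$. Draw an arc from the class $[u]$ to the class $[v]$ for each atom $r(u,v)$. Every class then has at most one predecessor. A class is *cyclic* if it lies on a directed cycle, possibly a loop.

**Definition 17.** The system $\mathrm{LP}(\mathcal O,q,\bar a)$ has the following non-negative unknowns:

- $p_v(c)$ for each variable $v$ and letter $c$;
- $g_X(c,t)$ for each class $X$ and letters $c\leadsto t$;
- $f_\alpha(a,b)$ for each atom $\alpha=r(u,v)$ and individuals with $\mathcal O\models r(a,b)$.

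Terms not in this list are read as zero. The constraints are as follows.

- **(L1)** $\sum_cp_v(c)=1$ for each $v$, and $p_{x_i}(a_i)=1$ for each answer variable $x_i$.
- **(L2)** $p_v(c)=0$ if $A(v)\in q$ and $A\notin\mathrm{tp}(c)$. For a tag $t=(s,B)$, we require $p_v(t)=0$ if $[v]$ is cyclic, or if some atom $r(u,v)\in q$ has $\mathcal T\not\models s\sqsubseteq r$.
- **(L3)** $p_v(t)=\sum_cg_{[v]}(c,t)$ for each variable $v$ and tag $t$.
- **(L4)** For each atom $\alpha=r(u,v)$, individual $b$ and letter $c$,
$$p_v(b)=\sum_af_\alpha(a,b),\qquad p_u(c)=\sum_{b'}f_\alpha(c,b')+\sum_tg_{[v]}(c,t).$$

**Theorem 18.** *Let $\mathcal O=\mathcal T\cup\mathcal A$ be a normalized ontology with $N$ individuals, and let $\ell\ge1$. Then $\mathcal O$ has a model $\eta_\ell$ of dimension at most $(N+|\mathcal T|)(|\mathcal T|+1)^\ell+1$, whose regions are possibly unbounded convex polyhedra, with the following property. For every CQ $q$ with at most $\ell$ variables and every tuple $\bar a$ of individuals of $\mathcal O$, these statements are equivalent:*

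1. *$\bar a$ is a forced answer to $q$;*
2. *$\eta_\ell\models q(\bar a)$;*
3. *$\mathrm{LP}(\mathcal O,q,\bar a)$ has a solution.*

By (F4), the system can be written down in polynomial time. This gives the following consequence.

**Corollary 19.** *Whether a tuple is a forced answer can be decided in time polynomial in the combined size of $\mathcal O$ and $q$. The ontology $\mathcal O$ has a convex $q$-faithful model iff every forced answer is certain. In that case $\eta_\ell$ is such a model, where $\ell$ is the number of variables of $q$.*

In contrast, deciding whether a tuple is a certain answer is NP-hard even for the empty TBox [7].

## 7 Conclusion and discussion

For normalized $\mathcal{ELH}$, the faithfulness theorem of [11] extends from instance queries to exactly those CQs that are equivalent, under the TBox, to forest queries. The dimension can be independent of the ABox exactly when the query is equivalent to a pendant one. For the remaining forest queries it is linear in the number of individuals.

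The lower bounds concern evaluating the query in the geometric model. They do not apply to a procedure that first extracts the assertions from an embedding and then reasons symbolically.

Two questions remain open. The ABoxes in Theorem 10 have quadratically many assertions, so the optimal dimension as a function of the number of assertions is not settled. We have also allowed ABoxes to use the whole signature, and we do not know the classification when some symbols may occur only in the TBox and the query.

## A Appendix

### A.1 Omitted proofs for Section 4

For $S\subseteq\Delta^{\mathcal I}$, write $\widehat S=\mu(S)^*$. All convex combinations below have positive coefficients. Evaluating an exposing function gives the following property.

**(E)** *If $S$ is exposed and a convex combination $\sum_i\lambda_i\mu(d_i)$ lies in $\widehat S$, then every $d_i$ lies in $S$.*

We use two consequences.

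- **(E1)** If $S$ and $S'$ are exposed, then $S\cap S'$ is exposed and $\widehat S\cap\widehat{S'}=\widehat{S\cap S'}$. The first statement follows by adding the exposing functions, and the second follows from (E).
- **(E2)** Let $S$ be exposed, $y\oplus y'\in\eta_\mu(r)$ and $y'\in\widehat S$. Then $y\in\widehat{S'}$, where $S'$ is the set of $r^{\mathcal I}$-predecessors of elements of $S$. To see this, write $y\oplus y'$ as a convex combination of images of pairs in $r^{\mathcal I}$, and apply (E) to the second halves. The symmetric statement holds for successors.

**Proof of Lemma 5.** We first show that $\eta_\mu(C)=\widehat{C^{\mathcal I}}$ for every concept $C$ in normal form. For concept names this is the definition, and for conjunctions it is (E1). For $C=\exists r.A$, the inclusion from left to right is (E2). The reverse inclusion holds because $\eta_\mu(\exists r.A)$ is convex and contains $\mu((\exists r.A)^{\mathcal I})$.

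Taking convex hulls preserves inclusions, so $\eta_\mu$ satisfies the concept and role inclusions of $\mathcal O$. It satisfies the assertions by definition.

Now let the singletons be exposed. If $\eta_\mu\models C(a)$, then $\mu(a^{\mathcal I})$ is a convex combination of images of elements of $C^{\mathcal I}$. By (E), all these elements equal $a^{\mathcal I}$, so $\mathcal I\models C(a)$. For a role assertion, apply the same argument to both halves. ∎

**Proof of Theorem 6.** We take $\mathcal I=\mathcal U$. We first identify the sets that must be exposed, and then define $\mu$.

Fix $q\in Q$. In each component of $G_q$ that meets a link, choose one link as the *stem*, and root the component at the quantified variable of the stem. Root the other components arbitrarily. Every atom that contains a quantified variable and is not a stem is *owned* by its quantified variable nearest to the root.

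Given a tuple $\bar a$, put $S_{x_i}=\{a_i\}$ for the answer variables. Define the following subsets of $\Delta^{\mathcal U}$ from the leaves upwards.

- If $v$ owns $\alpha=A(v)$, then $S_\alpha=A^{\mathcal U}$.
- If $v$ owns $\alpha=r(v,u)$, then $S_\alpha$ is the set of $r$-predecessors of elements of $S_u$. For $\alpha=r(u,v)$, take the successors. Here $u$ is a child of $v$ or an answer variable.
- For a quantified $v$, the set $S_v$ is the intersection of the sets $S_\alpha$ over the atoms owned by $v$. An empty intersection is $\Delta^{\mathcal U}$.

**Claim A.** *If all sets $A^{\mathcal U}$, $\{a\}$ and $S_\alpha$ are exposed, then $\eta_\mu\models q(\bar a)$ implies $\mathcal U\models q(\bar a)$.*

Let $\pi$ be a match witnessing $\eta_\mu\models q(\bar a)$. Every variable occurs in an atom, so all values of $\pi$ lie in $\widehat{\Delta^{\mathcal U}}$. Induction from the leaves, using (E1) and (E2), shows that every $S_v$ is exposed and that $\pi(v)\in\widehat{S_v}$. In particular, every $S_v$ is non-empty.

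Let $r(u,v)$ be a stem or a role atom on answer variables. Write $\pi(u)\oplus\pi(v)$ as a convex combination of images of pairs in $r^{\mathcal U}$. By (E), these pairs lie in $S_u\times S_v$. Thus the role atoms on answer variables hold for $\bar a$ in $\mathcal U$, and each root $v$ has a value in $S_v$ that satisfies its stem, if it has one. Concept atoms on answer variables hold by (E). Since $G_q$ is a forest, the definition of the sets $S_v$ now lets us extend these values downwards to a match in $\mathcal U$. This proves Claim A.

*The pendant case.* Every link is a stem, so no $S_\alpha$ depends on $\bar a$. Give $\mu$ one coordinate for the indicator function of each $A^{\mathcal U}$ and each $S_\alpha$, for all queries in $Q$. Each of these sets is exposed by one minus its coordinate.

Add two coordinates $(X,Y)$, with value $(i,i^2)$ on the $i$-th individual, for $1\le i\le N$, and value $(0,0)$ on anonymous elements. The affine function $Y-2iX+i^2$ exposes the $i$-th individual. The image of $\mu$ is finite, and Lemma 5 and Claim A give the first bound.

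*The general case.* Write the elements of $\mathcal U$ as $aw$, where $w$ is a possibly empty word of tags.

**Claim B.** *Each of the sets $S_\alpha$ and $S_v$ has the form*
$$\{aw\in\Delta^{\mathcal U}\mid w\in W,\ (a,|w|)\in R\},$$
*where the set of words $W$ contains the empty word and does not depend on $\bar a$. The set $R$ may depend on $\bar a$.*

We use induction on the definition of the sets. The pairs $(a,0)$ in $R$ can describe any set of individuals, so it suffices to consider anonymous elements. A singleton $\{a_i\}$ has none, and we let $W$ contain only the empty word. Membership of an anonymous element in $A^{\mathcal U}$ depends only on its last tag. For an intersection, intersect the sets $W$ and the sets $R$.

Finally, let $S$ be described by $W$ and $R$. An element $aw(s,B)$ is an $r$-successor of an element of $S$ iff $(a,|w|)\in R$, $w\in W$ and $\mathcal T\models s\sqsubseteq r$. An anonymous element $aw$ with last letter $c$ is an $r$-predecessor of an element of $S$ iff $(a,|w|+1)\in R$ and some tag $t=(s,B)$ satisfies $c\leadsto t$, $wt\in W$ and $\mathcal T\models s\sqsubseteq r$. Both conditions have the required form, which proves Claim B.

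Define the *layers* $L_{a,j}=\{aw\in\Delta^{\mathcal U}\mid|w|=j\}$ for $0\le j\le\|Q\|$. If no link is used in the recursive definition of $S_\alpha$, then $S_\alpha$ does not depend on $\bar a$, and we put $F_\alpha=S_\alpha$. Otherwise, every element of $S_\alpha$ is within $|q|$ edges of an individual, and so has at most $|q|$ tags. By Claim B, $S_\alpha$ is then the intersection of a union of layers with the set $F_\alpha=\{aw\in\Delta^{\mathcal U}\mid w\in W\}$, which does not depend on $\bar a$.

Let the coordinates of $\mu$ be the indicator functions of the sets $A^{\mathcal U}$, $F_\alpha$ and $L_{a,j}$. There are at most $n_C+\|Q\|+(\|Q\|+1)N$ of them. The layers are pairwise disjoint, so any union of layers is exposed by one minus the sum of their coordinates. In particular, $\{a\}=L_{a,0}$ is exposed. By (E1), every $S_\alpha$ is exposed for every $\bar a$. Lemma 5 and Claim A complete the proof. ∎

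**Proof of Proposition 7.** For each concept $C$ in normal form, take an ABox $\mathcal B_C$ on fresh individuals that describes an instance $b_C$ of $C$. According to the form of $C$, this is $\{A(b_C)\}$, $\{A(b_C),B(b_C)\}$ or $\{r(b_C,b'_C),A(b'_C)\}$. For each role name $r$, take $\{r(b_r,b_r')\}$ on fresh individuals. Add all these ABoxes to $\mathcal O$, and let $\eta$ be the model that Theorem 6 gives for the result.

By (F3), the additions change neither the entailed IQs nor the certain answers to rooted queries over the original individuals. Suppose that $\eta\models C\sqsubseteq D$, with $C$ and $D$ in normal form. Then $\eta\models D(b_C)$. IQ faithfulness and (F3) give $\mathcal T\cup\mathcal B_C\models D(b_C)$, which means that $\mathcal T\models C\sqsubseteq D$. Likewise, $\eta\models r\sqsubseteq s$ implies that $s(b_r,b'_r)$ is entailed, so $\mathcal T\models r\sqsubseteq s$ by (F2). ∎

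### A.2 Omitted proofs for Section 5

**Proof of Lemma 8.** Let $\mathcal U$ and $\mathcal U'$ be the canonical models of $\mathcal T\cup\mathcal A$ and $\mathcal T\cup\mathcal A_q$. Interpreting each $a$ as $\rho(a)$ makes $\mathcal U'$ a model of $\mathcal T\cup\mathcal A$, so $\rho$ preserves entailed assertions. Hence $\hat\rho(aw)=\rho(a)w$ defines a homomorphism from $\mathcal U$ to $\mathcal U'$.

Let $h$ be a match of $q$ in $\mathcal U$ with $h(\bar x)=\bar a$, and put $h'=\hat\rho\circ h$. Let $\gamma(v)$ be the first letter of $h'(v)$. Then $\gamma$ maps variables of $q$ to variables of $q$ and fixes $\bar x$.

*The map $\gamma$ is a permutation.* Let $V$ be its image. Let $q'(\bar x)$ consist of the role atoms of $q$ with both variables in $V$, and of all atoms $A(v)$ with $v\in V$ and $\mathcal T\cup\mathcal A_q\models A(v)$. Then $q$ is $\mathcal T$-contained in $q'$.

Every $v\in V$ occurs in $q'$. Indeed, $h'$ sends some atom to a fact that involves a word starting with $v$. So either $\mathrm{tp}(v)\neq\emptyset$, or $v$ shares a role atom with a member of $V$. By (F2) and Definition 1, the words of $\mathcal U'$ that start in $V$ form the canonical model of $\mathcal T\cup\mathcal A_{q'}$. The map $h'$ is a match of $q$ in this model and fixes $\bar x$. Thus $q'$ is also $\mathcal T$-contained in $q$. Since $q$ is a core, $V$ contains all its variables.

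*Variables in role atoms are sent to individuals.* Let $r(u,v)\in q$. If $h'(v)$ were anonymous, then $h'(u)$ would be its parent. This would give $u\neq v$ and $\gamma(u)=\gamma(v)$, which is impossible. So $h'(v)$ is an individual, and therefore so is $h'(u)$. Since $\hat\rho$ preserves lengths, $h(u)$ and $h(v)$ are individuals too. On these variables we have $\rho\circ h=\gamma$.

*Construction of $\sigma$.* Let $E$ be the set of role assertions entailed by $\mathcal T\cup\mathcal A_q$. By (F2) and the preceding step, $\gamma$ maps $E$ into $E$, and $h$ maps $E$ to role assertions entailed by $\mathcal T\cup\mathcal A$. The inverse of $\gamma$ is a power of $\gamma$, so it also maps $E$ into $E$. Put $\sigma=h\circ\gamma^{-1}$ on the variables that occur in role atoms. Then $\rho(\sigma(v))=v$ and $\sigma(x_i)=a_i$.

For each $r(u,v)\in q$, the assertion $r(\sigma(u),\sigma(v))$ is entailed. By (F2), $\mathcal A$ contains $s(\sigma(u),\sigma(v))$ for some $s$ with $\mathcal T\models s\sqsubseteq r$. Applying $\rho$ shows that $s(u,v)\in q$. If $s\ne r$, deleting $r(u,v)$ would give an equivalent query with fewer role atoms. Hence $s=r$, as required. ∎

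**Proof of Corollary 13.** For the upper bounds, apply Theorem 6 to the set of disjuncts.

For the lower bounds, apply the construction of Theorem 9 or Theorem 10 to a suitable disjunct $q_i$. The resulting ABox lies over $q_i$, and each tuple $\bar a$ used in the proof satisfies $\rho(\bar a)=\bar x$. If $\bar a$ were a certain answer to another disjunct $q_j$, the homomorphism $\hat\rho$ above would give $\mathcal T\cup\mathcal A_{q_i}\models q_j(\bar x)$. Then $q_i$ would be $\mathcal T$-contained in $q_j$, which is excluded. So these tuples are not certain answers to the union, and both proofs apply unchanged. ∎

**Proof of Corollary 14.** Put
$$\mathcal A_M=\{r(x^i,z^j)\mid M_{ij}=1\}\cup\{r(z^j,y^i)\mid M_{ij}=0\}.$$
The transitive closure of $\mathcal A_M$ contains no assertion $r(x^i,y^i)$. So a model as in the statement refutes $\exists z\,(r(x^i,z)\wedge r(z,y^i))$ for every non-constant row $i$. This is all that Claim 2 in the proof of Theorem 10 needs, and the counting step gives the bound. ∎

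### A.3 Omitted proofs for Section 6

**Proof of Theorem 18.** Let $\mathcal I$ be the disjoint union of copies of $\mathcal U$ indexed by $\mathbb Z$, with $a^{\mathcal I}=(a,0)$. This is a model of $\mathcal O$. Let $\mathrm{suf}(d)$ consist of the last $\ell+1$ letters of $d$, or of all its letters if $d$ is shorter. There are at most $(N+|\mathcal T|)(|\mathcal T|+1)^\ell$ such suffixes. Associate a distinct standard basis vector with each of them, and define
$$\mu(d,j)=\mathbf e_{\mathrm{suf}(d)}\oplus(|d|+j),\qquad\eta_\ell=\eta_\mu.$$

For a non-empty word $w$ with $|w|\le\ell+1$, let $\varphi_w$ be the sum of the coordinates of the suffixes that end in $w$. Thus $\varphi_w(\mu(d,j))$ is $1$ if $d$ ends in $w$, and $0$ otherwise. Let $\delta$ be the last coordinate, and let $\tau=\sum_t\varphi_t$, where $t$ ranges over the tags.

The function $1-\sum_{c:\,A\in\mathrm{tp}(c)}\varphi_c$ exposes $A^{\mathcal I}$, so $\eta_\ell$ is a model of $\mathcal O$ by Lemma 5. Each non-empty region is the convex hull of the translates of a finite set by all integer multiples of one vector. It is therefore the sum of a polytope and a line, which is a polyhedron.

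**(1) implies (2).** This holds because $\eta_\ell$ is a convex model of $\mathcal O$.

**(2) implies (3).** Every $y\oplus y'\in\eta_\ell(r)$ satisfies
$$\delta(y)=\delta(y')-\tau(y'),\qquad\varphi_w(y)=\sum_t\varphi_{wt}(y')\tag{$\ast$}$$
for all words $w$ that end in a tag and have length at most $\ell$. These equations are linear, so it suffices to check them on the edges of $\mathcal I$. On an edge between copies of individuals, $\delta$ is unchanged and all other terms vanish. On an edge from $d$ to $dt$, the value of $\delta$ increases by $\tau(y')=1$, and $d$ ends in $w$ iff $dt$ ends in $wt$.

Let $\pi$ be a match witnessing (2). For $1\le j\le\ell+1$, write $u\approx_jv$ if $\pi(u)$ and $\pi(v)$ agree on $\delta$ and on every $\varphi_w$ such that $w$ ends in a tag and $|w|\le j$. These are equivalence relations, and they become coarser as $j$ decreases. By $(\ast)$, if $r(u,v),s(u',v')\in q$ and $v\approx_jv'$ with $j\geq2$, then $u\approx_{j-1}u'$.

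The relation $\sim$ arises from equality by at most $\ell-1$ merges of classes, each justified by one application of its defining rule. By induction, the relation obtained after $i$ merges is contained in $\approx_{\ell+1-i}$. So $\sim$ is contained in $\approx_2$, and we may define
$$p_v(c)=\varphi_c(\pi(v)),\qquad g_{[v]}(c,t)=\varphi_{ct}(\pi(v)).$$
For each $\alpha=r(u,v)$, write $\pi(u)\oplus\pi(v)$ as a convex combination of images of edges in $r^{\mathcal I}$. Let $f_\alpha(a,b)$ be the total weight of the copies of the edge $(a,b)$.

Each $\pi(v)$ is a convex combination of values of $\mu$, and $\pi(x_i)=\mu(a_i,0)$. This gives non-negativity, (L1) and (L3). The equations (L4) split the weight of the edges according to whether they end in a copy of an individual or in an anonymous element. The conditions of (L2) that refer to atoms follow from the definitions of $A^{\mathcal U}$ and $r^{\mathcal U}$.

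It remains to consider cyclic classes. The values $\delta(\pi(v))$ and $\tau(\pi(v))$ depend only on $[v]$. By $(\ast)$, along an arc the value of $\delta$ increases by the value of $\tau$ at the target. Around a directed cycle the non-negative values of $\tau$ therefore sum to zero, so all of them vanish. This is the remaining condition of (L2).

**(3) implies (1).** Take a solution. For a tag $t$, constraint (L3) shows that $p_v(t)$ depends only on $X=[v]$, so we write it as $p_X(t)$. We construct finitely supported non-negative weights $\omega_X$ on the anonymous elements of $\mathcal U$, with two properties.

- **(i)** The words ending in $t$ have total weight $p_X(t)$.
- **(ii)** If $Y$ is the predecessor of $X$, then $\omega_X(at)=g_X(a,t)$ for individuals $a$, and $\sum_t\omega_X(dt)=\omega_Y(d)$ for anonymous $d$.

If $X$ has no predecessor, put weight $p_X(t)$ on one element ending in $t$, for each tag $t$ that is a letter. If $X$ is cyclic, put $\omega_X=0$. Its predecessor is then cyclic too, and (i) and (ii) follow from (L2) and (L3).

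From any other class, following predecessors leads to a class of one of these two kinds. We may therefore assume that $\omega_Y$ is already defined for the predecessor $Y$ of $X$. Put $\omega_X(at)=g_X(a,t)$. For an anonymous $d$ with last letter $c$, put
$$\omega_X(dt)=\omega_Y(d)\,\frac{g_X(c,t)}{p_Y(c)},$$
with value zero if $p_Y(c)=0$. For tags $c$, constraint (L4) gives $\sum_tg_X(c,t)=p_Y(c)$. Together with (i) for $Y$, this proves (ii), and it shows that the words ending in $ct$ have total weight $g_X(c,t)$. Property (i) for $X$ then follows from (L3).

Let $\nu_v$ give weight $p_v(a)$ to each individual $a$, and weight $\omega_{[v]}(d)$ to each anonymous $d$. By (L1) and (i), this is a finitely supported probability distribution, and $\nu_{x_i}$ is concentrated on $a_i$. If $A(v)\in q$, then $\nu_v$ is supported in $A^{\mathcal U}$ by (L2).

For $\alpha=r(u,v)$, give weight $f_\alpha(a,b)$ to each pair $(a,b)$, and weight $\omega_{[v]}(dt)$ to each pair $(d,dt)$. By (L2), these weights are supported in $r^{\mathcal U}$. By (L4) and (ii), their two marginals are $\nu_u$ and $\nu_v$.

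Finally, let $\eta$ be any convex model of $\mathcal O$, and let $\chi\colon\mathcal U\to\eta$ be a homomorphism given by (F1). Put $\pi(v)=\sum_d\nu_v(d)\chi(d)$. For an atom $A(v)$, the point $\pi(v)$ is a convex combination of points of $\eta(A)$. For an atom $r(u,v)$, the weights above express $\pi(u)\oplus\pi(v)$ as a convex combination of points of $\eta(r)$. Hence $\pi$ is a match with $\pi(\bar x)=\eta(\bar a)$, and $\bar a$ is forced. ∎
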